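# Optimal Strong Orders for Lattice Walk Discretisations of Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lattice random walk of Duffield et al. simulates a stochastic differential equation (SDE) with ternary increments and stores only a lattice position. Its strong convergence, and its error on ordinary differential equations (ODEs), were left open. We determine the best worst-case strong order, uniformly over time and in fixed dimension, of any scheme that has this storage, is driven by a given Brownian path and reads the coefficients only on the current time step. For bounded coefficients that are Lipschitz in space and 1/2-Hölder in time, and lattice spacing proportional to $\sqrt{\delta_t}$, the optimal order is $1/4$. It is $1/3$ for additive noise. For bounded Lipschitz ODEs with spacing a large enough multiple of $\delta_t$, it is $3/4$. We also find the optimal order at every integer smoothness and the effect of extra memory. A new ternary walk attains these orders. The lower bounds persist for time-homogeneous equations if the scheme reads the coefficients only at its own position and, for SDEs, the dimension is at least three.

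## I. Introduction

Numerical methods for SDEs are judged in two ways. Weak error compares expectations, while strong error compares trajectories driven by the same noise. Strong error is the relevant one whenever several simulations share their noise, as in multilevel Monte Carlo or sensitivity analysis.

Duffield, Aifer, Melanson, Belateche and Coles [1] proposed the lattice random walk (LRW) for low-precision and stochastic hardware. In a step of length $\delta_t$, each coordinate moves by $-\delta_x$, $0$ or $\delta_x$, and only the position is carried forward. They showed that LRW matches the weak order of Euler–Maruyama. They left its strong convergence open, and doubted that its ODE variant has first-order error.

We ask how far any scheme of this kind can be improved. The answer is governed by what the scheme can store. For the classes of bounded coefficients defined in Section II, we prove the following.

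- **A lower bound for all schemes.** No scheme with the storage of LRW beats the worst-case orders in Table I, if it reads the coefficients only on the current time step. It may use arbitrary increments, unlimited arithmetic and the whole Brownian path.
- **The same bound for time-homogeneous equations.** This holds for schemes that read the coefficients at their own position, for ODEs in every dimension and uniformly elliptic SDEs in dimension $d\ge3$.
- **A ternary walk that attains the bound.** For Lipschitz coefficients it needs one evaluation of the drift and diffusion per step. It also handles dense and degenerate diffusion matrices.

Section II gives the model, the walk and the main theorems. Section III reviews earlier work, Section IV draws consequences for LRW, and Section V discusses limitations. The appendices contain the main proofs.

## II. Lattice Schemes

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and consider
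$$dX_t=f(X_t,t)\,dt+\sigma(X_t,t)\,dW_t,\qquad X_0=0,\quad 0\le t\le1. \tag{1}$$
Put $\delta_t=1/N$ and $t_n=n\delta_t$. The spatial stepsize is
$$\delta_x=\rho\,\delta_t^{1/q},\qquad q=2\text{ for SDEs},\quad q=1\text{ for ODEs},$$
with $\rho>0$ fixed. For SDEs this is the scaling in [1]. For ODEs, a ternary walk on an asymptotically finer lattice could not move at unit speed.

A **lattice scheme with $b$ extra bits** per coordinate has state $(x_n,m_n)\in\delta_x\mathbb Z^d\times\{0,1\}^{bd}$. It starts from zero and evolves by measurable maps
$$(x_{n+1},m_{n+1})=F_n(x_n,m_n,\mathcal I_n,\omega).$$
Here $\mathcal I_n$ is the restriction of $(f,\sigma)$ to $\mathbb R^d\times[t_n,t_{n+1}]$, and $\omega$ consists of the whole path $W$ and any further random variables. Neither $F_n$ nor the law of $\omega$ may depend on the particular equation.

The scheme is **local** if it uses only the values and derivatives of $f,\sigma$ at $(x_n,t_n)$. It is **ternary** if every coordinate moves by $0$ or $\pm\delta_x$. LRW is local and ternary with $b=0$. The **strong error** is
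$$\mathrm{err}=\Big\|\max_{n\le N}|x_n-X_{t_n}|\Big\|_{L^2}.$$

We measure smoothness with time counting $q$ times as much as space. Set $\|g\|_{(0)}=\sup|g|$ and
$$\|g\|_{(1)}=\|g\|_{(0)}+\sup\frac{|g(x,t)-g(y,u)|}{|x-y|+|t-u|^{1/q}},$$
$$\|g\|_{(k)}=\|g\|_{(k-1)}+\sum_i\|\partial_ig\|_{(k-1)}+\|\partial_tg\|_{(k-q)}\qquad(k\ge2).$$
Fix an integer $r\ge1$. Each class in Table I consists of infinitely differentiable coefficients whose entries satisfy $\|\cdot\|_{(r)}\le1$. For $r=1$ and $q=2$, Euler–Maruyama has strong order $1/2$ under these bounds [2].

| Class | $\gamma$ | $\beta=1-\frac1{2\gamma}$ | Optimal order in $\delta_t$ | Order at $r=1$ |
|---|---|---|---|---|
| General | $\frac{r+1}2$ | $\frac r{r+1}$ | $\frac r{2r+2}$ | $1/4$ |
| Additive ($\sigma$ constant) | $\frac{r+2}2$ | $\frac{r+1}{r+2}$ | $\frac{r+1}{2r+4}$ | $1/3$ |
| ODE ($\sigma=0$) | $r+1$ | $\frac{2r+1}{2r+2}$ | $\frac{2r+1}{2r+2}$ | $3/4$ |

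**Table I. Exponents and optimal worst-case strong orders** for $b=0$. Attaining the ODE order uses $\rho\ge16$.

Write $\eta=2^{-b}\delta_x$ for the resolution of the stored state. Constants $c,C>0$ may depend on $d,r,\rho$, but not on $N$, $b$, the scheme or the equation. We always take $N$ sufficiently large in terms of $d,r,\rho$.

### A. Lower Bound

**Theorem 1 (Lower bound for lattice schemes).** *For every class in Table I and every lattice scheme with $b\ge0$ extra bits, some equation in the class has*
$$\mathrm{err}\ge c\,(\delta_x+\eta^\beta).$$

*(a) Its coefficients can be chosen to depend on $t$ only.*

*(b) If the scheme is local, and either $d\ge3$ or the class is the ODE class, they can instead be chosen to depend on $x$ only.*

*In the two SDE classes, the chosen $\sigma$ is diagonal with diagonal entries at least $1/4$.*

*Proof.* See Appendices A and B. ∎

The exponent has a simple explanation. An admissible change to the coefficients, felt for a time $\tau$, moves the solution by about $\tau^\gamma$. When $\tau^\gamma\approx\eta$, this effect is too small to store. There are $1/\tau$ such effects, and with random signs they add up to $\eta\tau^{-1/2}=\eta^\beta$. The proof shows that no encoding of the state avoids this loss.

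### B. The Anchored Walk

To match Theorem 1, a scheme should round only about once per time $\eta^{1/\gamma}$. A ternary walk needs many steps to cover the distance between two such roundings, and it has nowhere to record its destination.

We let the walk recompute its destination at each step. It keeps $x_n+A_n(x_n)$ close to a point $a$, the *anchor*, where the *offset* $A_n$ predicts the remaining displacement. For $b=0$ the possible anchors are spaced $2\delta_x$ apart, so $a$ is the nearest one.

**Taylor polynomials.** Let $L^0=\partial_t+f\cdot\nabla+\frac12\sum_{i,j}(\sigma\sigma^\top)_{ij}\partial_{ij}$ and $L^j=\sum_i\sigma_{ij}\partial_i$. Define the Itô–Taylor polynomials [2] by $P^0_{t,u}g=0$, $P^1_{t,u}g(x)=g(x,t)$ and, for $k\ge2$,
$$P^k_{t,u}g(x)=g(x,t)+\sum_{j=1}^d\int_t^uP^{k-1}_{t,v}L^jg(x)\,dW^j_v+\int_t^uP^{k-q}_{t,v}L^0g(x)\,dv.$$
Write $P=P^r$ and
$$\Phi_{t,u}(x)=\int_t^uP_{t,v}f(x)\,dv+\int_t^uP_{t,v}\sigma(x)\,dW_v.$$
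These expressions use only derivatives of order at most $r-1$ at $(x,t)$.

**A slow copy of the noise.** For SDEs, let $w_0=0$ and, coordinatewise,
$$w_{n+1}=w_n+\frac{\delta_x}{32d}\operatorname{sign}(W_{t_n}-w_n),\qquad\operatorname{sign}(0)=1.$$
For ODEs the noise plays no role, and we set $w_n=W_{t_n}$.

**Blocks and phases.** Put $\tau=\delta_t\max(4,\lceil\eta^{1/\gamma}/\delta_t\rceil)$. Divide $[0,1]$ at grid times into blocks of length between $\tau$ and $2\tau$. In each block $[T,T']$, draw an independent uniform time $u$, and let $\theta$ be the nearest grid time in $[T+2\delta_t,T'-2\delta_t]$. The block has two phases, with offsets
$$A_n(x)=\Phi_{t_n,T'}(x)+\sigma(x,t_n)(W_{t_n}-w_n)-\begin{cases}(T'-T)P_{t_n,\theta}f(x)&\text{on }[T,\theta],\\0&\text{on }[\theta,T'].\end{cases}$$

Each phase has an independent shift $U$, uniform on $[0,2\eta)^d$, and its anchor lies in $U+2\eta\mathbb Z^d$. The extra bits store $(a-U)/(2\eta)$ modulo $2^b$, which fixes $a$ modulo $2\delta_x$. Before the first phase, the offset, shift and anchor are zero.

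**The update.** Step $n$ has three parts.

1. Using the offset and shift of the phase in force at the previous step, take $a$ to be the point nearest $x_n+A_n(x_n)$ that has the known residue modulo $2\delta_x$.
2. If a phase begins at $t_n$, replace $a$ by the point of the new anchor lattice nearest
$$a+A_n^{\rm new}(x_n)-A_n^{\rm old}(x_n), \tag{2}$$
and update the extra bits.
3. With the current offset and anchor, set $\varrho=x_n+A_n(x_n)-a$. Move coordinate $i$ by $-\delta_x\operatorname{sign}\varrho_i$ if $|\varrho_i|>\delta_x/2$, and leave it fixed otherwise.

For $b=0$, the move depends on the position only through the local coefficient data and the parities of $x_n/\delta_x$. For $r=1$, the anchor takes one rounded Euler–Maruyama step per block, with the drift evaluated at time $\theta$.

### C. Strong Convergence

**Theorem 2 (Strong convergence of the anchored walk).** *Fix a class in Table I, with $\rho\ge16$ in the ODE class. For every $b\ge0$, the anchored walk is a local ternary scheme that uses derivatives of order at most $r-1$. On every equation in the class,*
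$$\mathrm{err}\le C\big(\delta_x\log(1/\delta_x)+\eta^\beta\big).$$

*Proof.* See Appendix C. ∎

Since $\beta<1$, Theorems 1 and 2 show that the optimal worst-case error for $b=0$ is $\Theta(\delta_x^\beta)$. This gives Table I.

## III. Related Work

The analysis of LRW in [1] concerns weak error, as does the construction of lattice Markov chains by moment matching [3]. LRW has since been applied to stochastic gradient sampling [4]. A pathwise version of the related skew-symmetric scheme is studied in [5], but its state is real-valued.

Couplings of walks with Brownian motion or diffusions [6, 7] address a different question, since the coupling may be chosen after the equation is known. Classical lower bounds for strong approximation restrict the information about $W$ [8]. Here all of $W$ is available, and the restriction is on storage.

The square-root growth of rounding error goes back at least to Brouwer [9]. For Euler–Maruyama, upper bounds of this form are derived from models of rounding in [10, 11]. Balancing rounding against truncation error is standard; see [12] for a recent treatment. That balance suggests the exponents in Table I. It does not exclude better algorithms, and its long steps are not ternary.

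Lower bounds on memory are known for the coin problem [13] and for streaming mean estimation [14]. We need the number of states up to a constant factor, for sums of vectors. Our proof starts from the distortion accumulation identity of Yang, Grover and Kar [15]. It then follows the weak-type argument of Calderón and Zygmund [16], with excess mass carried forward as in partial balayage and the divisible sandpile [17].

We also use random bump functions, due to Bakhvalov [18], and randomised drift quadrature [19, 20]. The shifted rounding is subtractive dither [21]. Recovering a point from its residue and a nearby estimate is the principle of nested lattice coding [22].

## IV. Consequences for Lattice Random Walk

### A. Independent Sampling

In one dimension, LRW moves by $\pm\delta_x$ with probabilities
$$p_\pm=\tfrac12\big(\delta_t\sigma^2/\delta_x^2\pm\delta_tf/\delta_x\big).$$
Its ODE variant also has mean increment $\delta_tf$. Say that either walk is *independently sampled* if its $n$th increment is a function of the current coefficient values and a variable $U_n$, with the $U_n$ mutually independent. Their joint law with $W$ is arbitrary, but is the same for all equations.

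**Theorem 3 (Independent sampling is suboptimal).** *Let $d=1$ and $\rho>1$, and use the same $\delta_x$ throughout each class. Independently sampled LRW has worst-case error at least $1/3$ on the general class. On the additive and ODE classes its worst-case error is at least $\frac12\sqrt{\delta_x-\delta_t}$.*

*Proof.* Take $f=0$, and let $x,x'$ be the walks for $\sigma=1$ and $\sigma=1/2$. The solutions satisfy $X-2X'=0$. The increments $\Delta-2\Delta'$ of $x-2x'$ are independent and centred, and $|\Delta-2\Delta'|\ge|\Delta|$ by parity. Hence $1\le\|x_N-2x_N'\|_{L^2}\le\mathrm{err}+2\,\mathrm{err}'$.

For the other classes, compare $f=1$ with $f=0$, taking $\sigma=1$ or $\sigma=0$ respectively. The solutions differ deterministically. The walks differ by $\delta_x$ times a sum of $N$ independent integer variables $J$ with mean $\mu=\delta_t/\delta_x$. Since $\mathbb EJ^2\ge\mathbb EJ$, the difference has variance at least $N\delta_x^2(\mu-\mu^2)=\delta_x-\delta_t$. ∎

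The worst-case orders are therefore at most $0$, $1/4$ and $1/2$, whatever the smoothness. The anchored walk achieves $1/4$, $1/3$ and $3/4$ already at $r=1$.

### B. Ternary Increments and Extra Bits

Theorem 1 allows arbitrary jumps, while Theorem 2 uses ternary ones. For $b=0$, restricting to ternary increments thus costs only a constant factor in worst-case error.

Storage costs more. By Theorem 1, error $O(\delta_x)$ requires
$$b\ge\frac{\log_2(1/\delta_x)}{2\gamma-1}-O(1).$$
By Theorem 2, this many bits give error $O(\delta_x\log(1/\delta_x))$. In the general Lipschitz class, matching Euler–Maruyama therefore requires doubling the number of fractional bits of the state. For ODEs, no lattice scheme with bounded $b$ has worst-case order one at any finite smoothness.

## V. Discussion

The weak order of LRW equals that of Euler–Maruyama, but its storage rules out the same worst-case strong order. The anchored walk reaches the best order that this storage permits.

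### A. Limitations

The anchored walk has a different law from the original LRW, and we do not claim that it has weak order one. It uses real arithmetic within a step. Its noise source maintains $w_n$ and looks one block ahead, although this source carries no information about the equation and can serve many equations at once. We have not studied a hardware implementation.

The lower bound concerns the worst equation in a class and the error over the whole time interval. It does not restrict couplings designed for one known equation. All constants depend on the dimension.

### B. Future Work

Theorem 1(b) uses the transience of Brownian motion to stop the scheme from reading a coefficient again much later. We do not know the optimal orders for time-homogeneous SDEs in dimensions one and two. It also remains open whether one lattice walk can have both weak order one and the optimal strong order.

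## References

1. S. Duffield, M. Aifer, D. Melanson, Z. Belateche and P. J. Coles, *Lattice random walk discretisations of stochastic differential equations*, arXiv:2508.20883.
2. P. E. Kloeden and E. Platen, *Numerical Solution of Stochastic Differential Equations*, Springer (1992).
3. F. Cosentino, H. Oberhauser and A. Abate, *Markov chain approximations to stochastic differential equations by recombination on lattice trees*, arXiv:2111.03497.
4. Z. Mensch et al., *Robust stochastic gradient posterior sampling with lattice based discretisation*, arXiv:2602.15925.
5. Y. Iguchi, S. Livingstone, G. Vasdekis and R.-Y. Zhang, *Pathwise skew-symmetric discretisation for SDEs with superlinear drift*, arXiv:2607.17735.
6. J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I*, Z. Wahrsch. Verw. Gebiete (1975).
7. S. Ankirchner, T. Kruse and M. Urusov, *Wasserstein convergence rates for random bit approximations of continuous Markov processes*, J. Math. Anal. Appl. (2021).
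8. T. Müller-Gronbach, *Optimal pointwise approximation of SDEs based on Brownian motion at discrete points*, arXiv:math/0503531.
9. D. Brouwer, *On the accumulation of errors in numerical integration*, Astron. J. (1937).
10. A. Arciniega and E. Allen, *Rounding error in numerical solution of stochastic differential equations*, Stoch. Anal. Appl. (2003).
11. M. Giles and O. Sheridan-Methven, *Rounding error using low precision approximate random variables*, arXiv:2012.09739.
12. M. F. Barad, *A wider state, not wider arithmetic, for single-precision time integration*, arXiv:2611.05365.
13. M. Braverman, S. Garg and D. P. Woodruff, *The coin problem with applications to data streams*, FOCS (2020).
14. Z. Wu, Z. Wang and M. Deng, *The cost of working memory in streaming mean estimation*, arXiv:2610.39540.
15. Y. Yang, P. Grover and S. Kar, *Rate distortion for lossy in-network linear function computation and consensus*, arXiv:1601.06224.
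16. A. P. Calderón and A. Zygmund, *On the existence of certain singular integrals*, Acta Math. (1952).
17. L. Levine and Y. Peres, *Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile*, Potential Anal. (2009).
18. N. S. Bakhvalov, *On the approximate calculation of multiple integrals*, Vestnik Moskov. Univ. (1959).
19. S. Heinrich and B. Milla, *The randomized complexity of initial value problems*, J. Complexity (2008).
20. R. Kruse and Y. Wu, *A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients*, Discrete Contin. Dyn. Syst. B (2019).
21. L. Schuchman, *Dither signals and their effect on quantization noise*, IEEE Trans. Commun. Technol. (1964).
22. R. Zamir, S. Shamai and U. Erez, *Nested linear/lattice codes for structured multiterminal binning*, IEEE Trans. Inf. Theory (2002).

## Appendix A: Summation with Few States

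**Lemma 1.** *For every $d$ and $M\ge1$ there is $c_0\in(0,1)$ with the following property. Let $\xi_1,\dots,\xi_K$ be independent, each uniform on a centred, axis-parallel box in $\mathbb R^d$ with half-sides in $[1,M]$. Put $S_k=\xi_1+\dots+\xi_k$. Let $Z_0$ be constant, and let $Z_k$ be a countably valued function of $(Z_{k-1},\xi_k)$. Suppose each $Z_k$ lies, with probability at least $1-c_0$, in a set of at most $c_0K^{d/2}$ values. Then every function $g$ satisfies*
$$\mathbb P\big(|S_K-g(Z_K)|>c_0\sqrt K\big)>c_0.$$

*Proof.* We show that a small mean square error would force the law of the best estimate to cover a volume of order $K^{d/2}$ at unit resolution. Constants in this proof depend only on $d,M$. Set $\lambda=K^{-d/2}$.

**Errors accumulate.** Let $\hat S_k=\mathbb E[S_k\mid Z_k]$ and $e_k=\hat S_{k-1}+\xi_k-\hat S_k$, so that
$$S_k-\hat S_k=(S_{k-1}-\hat S_{k-1})+e_k.$$
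The first term on the right has mean zero given $(Z_{k-1},\xi_k)$. Both $e_k$ and $Z_k$ are functions of this pair. Hence, as in [15],
$$\mathbb E[e_k\mid Z_k]=0,\qquad D:=\mathbb E|S_K-\hat S_K|^2=\sum_k\mathbb E|e_k|^2.$$

**A discrete heat equation.** Let $\bar\mu_k,\mu_k,\nu_k$ be the laws of $S_k,\hat S_k,\xi_k$. Define measures with positive semidefinite matrix values by
$$L_k(E)=\mathbb E\int_0^1(1-v)\,e_ke_k^\top\,\mathbf 1\{\hat S_k+ve_k\in E\}\,dv.$$
For such a measure, write $|L|=\operatorname{tr}L$ and $\partial^2L=\sum_{i,j}\partial_{ij}L^{ij}$. Then $\sum_k|L_k|(\mathbb R^d)=D/2$.

Taylor's formula and $\mathbb E[e_k\mid Z_k]=0$ give $\mu_{k-1}*\nu_k-\mu_k=\partial^2L_k$ as distributions. Therefore
$$\bar\mu_k-\mu_k=\partial^2V_k,\qquad V_k=V_{k-1}*\nu_k+L_k,\quad V_0=0. \tag{A1}$$

**Decomposition.** Partition $\mathbb R^d$ into unit cubes $Q$. Starting from $B_0=H_0=0$, define
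$$\tilde B_k=B_{k-1}*\nu_k+L_k,\qquad G_k=\min\Big(1,\frac\lambda{|\tilde B_k|(Q)}\Big)\tilde B_k\quad\text{on }Q,$$
$$B_k=\tilde B_k-G_k,\qquad H_k=H_{k-1}*\nu_k+G_k.$$
By induction, $V_k=B_k+H_k$. We have $|G_k|(Q)\le\lambda$, and conservation of mass gives $\sum_k|G_k|(\mathbb R^d)\le D/2$.

Call $(k,Q)$ *full* if $|B_k|(Q)>0$. For a full pair, $|G_k|(Q)=\lambda$. There are thus at most $D/(2\lambda)$ full pairs.

**An $L^2$ estimate.** Let $\kappa=\kappa_0*\kappa_0$, where $\kappa_0$ is a smooth probability density supported in $[-\frac12,\frac12]^d$. The Fourier transform of $\nu_k$ is a product of sinc functions, so
$$|\hat\nu_k(s)|\le1-\epsilon(s),\qquad\epsilon(s)=c\min(1,|s|^2). \tag{A2}$$
Put $h_k=\kappa*\partial^2H_k$. With $\|\cdot\|_F$ the Frobenius norm,
$$|\hat h_k(s)|\le|s|^2|\hat\kappa_0(s)|\sum_{j\le k}(1-\epsilon(s))^{k-j}\,\big\|\widehat{\kappa_0*G_j}(s)\big\|_F.$$
The function $|s|^2|\hat\kappa_0(s)|/\epsilon(s)$ is bounded. Young's inequality in $k$ and Plancherel's theorem therefore give
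$$\sum_k\int h_k^2\le C\sum_k\int\|\kappa_0*G_k\|_F^2\le C\lambda D. \tag{A3}$$
The last step uses $\|\kappa_0*G_k\|_F\le\kappa_0*|G_k|\le C\lambda$.

**Counting volume.** Let $k\ge K/2$. By (A2) and Fourier inversion, $\kappa*\bar\mu_k\le C\lambda$. By Chebyshev's inequality, this density has mass at least $3/4$ in a ball of volume $C/\lambda$. So there is $c_1>0$ such that it is at least $2c_1\lambda$ on a set of volume $c_1/\lambda$.

The measure $\mu_k$ consists of at most $c_0/\lambda$ atoms and a remainder of mass at most $c_0$. By Markov's inequality, $\kappa*\mu_k\le c_1\lambda$ outside a set of volume $c_0(2^d+1/c_1)/\lambda$. For small $c_0$, the set
$$E_k=\{\kappa*(\bar\mu_k-\mu_k)\ge c_1\lambda\}$$
therefore has volume at least $c_1/(2\lambda)$.

By (A1), every point of $E_k$ either lies within sup-distance one of a cube that is full at time $k$, or satisfies $h_k\ge c_1\lambda$. Summing over $k\ge K/2$ and using (A3),
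$$\frac{c_1K}{4\lambda}\le\frac{3^dD}{2\lambda}+\frac{C\lambda D}{(c_1\lambda)^2}.$$
Thus $D\ge c_2K$, where $c_2>0$ does not depend on $c_0$.

**From mean square to probability.** Let $\pi$ be the probability in the statement. Project $g$ onto the ball of radius $R\sqrt K$ to obtain $\tilde g$. Since $\mathbb E|S_K|^4\le CK^2$,
$$c_2K\le D\le\mathbb E|S_K-\tilde g(Z_K)|^2\le c_0^2K+4R^2K\pi+CK/R^2.$$
Choosing $R$ large and then $c_0$ small gives $\pi>c_0$. ∎

## Appendix B: Lower Bound

We prove Theorem 1 by choosing a random equation, independently of $\omega$. It suffices to bound the root mean square of the error over this choice.

**The lattice term.** Take $f=\vartheta e_1$, where $e_1$ is the first basis vector and $\vartheta$ is uniform on $[0,1]$. Take $\sigma=I/2$ for SDEs and $\sigma=0$ for ODEs. Given $W$, the mean square distance from $X_1$ to the lattice is at least $c\delta_x^2$. This gives the bound $c\delta_x$ in both (a) and (b).

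Let $\varepsilon>0$ be a small constant, fixed at the end. No other constant below depends on it. By the lattice bound we may assume
$$\delta_x\le\varepsilon\eta^\beta. \tag{B1}$$
In this appendix set $\tau=\eta^{1/\gamma}$ and $\ell=\tau^{1/q}$. In every class, $\eta^\beta=\tau^{\gamma-1/2}\le\ell$. For $\varepsilon\le\rho$, (B1) therefore gives
$$\delta_t\le\tau,\qquad2^b\le\varepsilon\tau^{-1/2}. \tag{B2}$$

**The random equation.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $|x|\le1/16$ and vanishes on $|x|\ge1/8$. Define bumps by

- $\psi_z(x,t)=\psi((t/\tau-4z+2)e_1)$ for $z=1,2,\dots$ in case (a);
- $\psi_z(x,t)=\psi((x-z)/\ell)$ for $z\in\ell\mathbb Z^d$ in case (b).

Let the vectors $\zeta_z$ be independent and uniform on $[-1,1]^d$, and put $\phi=\varepsilon\ell^r\sum_z\psi_z\zeta_z$. Let $\Gamma_t=W_t/2$ for SDEs and $\Gamma_t=te_1/2$ for ODEs. Let $V=W$ in the general class and $V_t=(t,\dots,t)$ otherwise. With $\odot$ the coordinatewise product, consider
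$$dX_t=d\Gamma_t+\phi(X_t,t)\odot dV_t.$$
The supports of the bumps are disjoint, so each entry of $\phi$ has $\|\cdot\|_{(r)}\le C\varepsilon$. For small $\varepsilon$, the equation belongs to its class and has the form claimed in the theorem.

**Linearisation.** Define
$$I_z(t)=\int_0^t\psi_z(\Gamma_v,v)\,dV_v,\qquad Y_t=\Gamma_t+\varepsilon\ell^r\sum_zI_z(t)\odot\zeta_z.$$
We claim that
$$\big\|\sup_t|X_t-\Gamma_t|\big\|_{L^2}\le C\varepsilon\ell,\qquad\big\|\sup_t|X_t-Y_t|\big\|_{L^2}\le C\varepsilon^2\eta^\beta. \tag{B3}$$
The first bound follows from $|\phi|\le C\varepsilon\ell$, using Doob's inequality in the general class. In case (a), $X=Y$.

In case (b), we have $\|Y_t-\Gamma_t\|_{L^2}\le C\varepsilon\eta^\beta$. In the general class this follows from the Itô isometry and $\ell^r=\eta^\beta$. In the other classes, independence of the $\zeta_z$ gives
$$\mathbb E|Y_t-\Gamma_t|^2\le C\varepsilon^2\ell^{2r}\int_0^1\!\!\int_0^1\mathbb P(|\Gamma_u-\Gamma_v|\le\ell)\,du\,dv\le C\varepsilon^2\ell^{2r}\tau=C\varepsilon^2\eta^{2\beta}.$$
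For Brownian $\Gamma$, the integrand is at most $C\min(1,(\tau/|u-v|)^{d/2})$, and we used $d\ge3$.

Since $\phi$ is $C\varepsilon$-Lipschitz in space,
$$\big\|\sup|X-Y|\big\|_{L^2}\le C\varepsilon\sup_t\|X_t-\Gamma_t\|_{L^2}\le C\varepsilon\big(\|\sup|X-Y|\|_{L^2}+\varepsilon\eta^\beta\big).$$
This proves (B3) for small $\varepsilon$.

**Bumps that are seen once.** Call $z$ *visible* at time $t$ if $t$ lies in the time support of $\psi_z$ in case (a), or if $|\Gamma_t-z|\le\ell/4$ in case (b). For a constant $\Lambda\ge4$, consider the open windows
$$J_k=\big((k-1)\Lambda\tau,\ (k\Lambda-1)\tau\big),\qquad1\le k\le K_0=\lfloor1/(\Lambda\tau)\rfloor.$$
Call $J_k$ *good* if some bump $z$ is visible only during $J_k$ and every coordinate satisfies
$$M^{-1}\le\tau^{r/q-\gamma}|I_z^i(1)|\le M. \tag{B4}$$
This property depends only on $W$. We claim that, for suitable constants $\Lambda,M$ and $p>0$, every window is good with probability at least $p$.

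In case (a), take $\Lambda=4$ and $z=k$. The normalised integral is then a fixed positive vector or a fixed nondegenerate Gaussian vector. For ODEs in case (b), take $\Lambda=4$ and $z=(2k-1)\ell e_1$.

For SDEs in case (b), let $T$ be the left endpoint of $J_k$. Choose $z\in\ell\mathbb Z^d$ nearest to $\Gamma_T+2\sqrt d\,\ell e_1$. If $z$ is visible during $[0,T]$, the reversed path $\Gamma_{T-\cdot}-\Gamma_T$ hits the ball of radius $\sqrt d\,\ell$ about $2\sqrt d\,\ell e_1$. This has probability at most $2^{2-d}\le1/2$.

Condition on the path up to $T$, continue it for all time, and rescale. The normalised future integral has the law of
$$I=\int_0^\infty\psi(y+W_v/2)\,dV_v,\qquad|y|\le3\sqrt d.$$
For $d\ge3$ the occupation time of a ball has all moments, uniformly in $y$. By the Burkholder–Davis–Gundy inequality, so does $I$.

Put $\Pi=\prod_iI^i$. We show that $\mathbb E\Pi^2\ge c$. In the additive class the $I^i$ coincide and have mean at least $c$, so Jensen's inequality applies.

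In the general class, the running integrals are orthogonal martingales, so their product is an $L^2$-bounded martingale. With probability at least $c$, the path $y+W/2$ reaches the ball of radius $1/32$. Stop it once $W$ has moved a further distance $1/16$. During this last stretch $\psi=1$, so the increment $U$ of $I$ is uniform on a sphere and independent of the past. Sign symmetry gives
$$\mathbb E\prod_i(v_i+U_i)^2=\mathbb E\prod_i(v_i^2+U_i^2)\ge\mathbb E\prod_iU_i^2>0$$
for every $v$. Optional stopping now gives $\mathbb E\Pi^2\ge c$.

By the Paley–Zygmund and Markov inequalities, there is a constant $p>0$ such that, with probability at least $4p$, both $|\Pi|\ge c$ and $\max_i|I^i|\le C$. On this event all $|I^i|$ lie in $[1/M,M]$ for a constant $M$.

By transience, we can choose $\Lambda$ so that the path visits the ball of radius $1/4$ at or after time $\Lambda-1$ with probability at most $2p$. The window is then good with probability at least $\frac12(4p-2p)=p$.

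**Reduction to summation.** Put $K=\lceil pK_0/2\rceil$, which is of order $1/\tau$. With probability at least $p/2$ there are at least $K$ good windows. On this event, select bumps $z_1,\dots,z_K$ from the first $K$ of them, using only $W$. Condition on $\omega$ and on all unselected $\zeta_z$.

Set $\chi=\varepsilon\eta/M$. By (B4), the vectors
$$\xi_j=\varepsilon\ell^rI_{z_j}(1)\odot\zeta_{z_j}/\chi$$
are independent and uniform on boxes with half-sides in $[1,M^2]$. Let $c_0$ be the corresponding constant from Lemma 1.

Stop the scheme, sending it to an absorbing state, as soon as $|x_n-\Gamma_{t_n}|>\ell/8$. Until then, a local scheme in case (b) can read only visible bumps. In case (a), any scheme reads a bump only on steps that meet its support.

By (B2), there is a grid time in the closed gap after each selected window. Let $Z_j$ be the state of the stopped scheme at that time for the $j$th window, and let $Z_0$ be its initial state. Under our conditioning:

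- $Z_j$ is a function of $(Z_{j-1},\xi_j)$;
- the final state is a function of $Z_K$;
- at the time defining $Z_j$, the process $Y$ equals a constant plus $\chi S_j$, and $Y_1$ equals a constant plus $\chi S_K$.

Consider the event, for the unstopped scheme,
$$\mathcal B=\Big\{\max_n|x_n-Y_{t_n}|>c_0\chi\sqrt K\Big\}\cup\Big\{\max_n|x_n-\Gamma_{t_n}|>\ell/8\Big\}.$$
Suppose its conditional probability is at most $c_0/2$. Choose a constant $R$ with $\mathbb P(|S_j|>R\sqrt K)\le c_0/2$ for all $j$. With probability at least $1-c_0$, the scheme is not stopped and the position in $Z_j$ lies in a fixed ball of radius $(R+1)\chi\sqrt K$. By (B2), the number of such states is at most
$$2^{bd}\big(2(R+1)\chi\sqrt K/\delta_x+1\big)^d\le(C\varepsilon\sqrt K)^d\le c_0K^{d/2}$$
for small $\varepsilon$.

So Lemma 1 applies. But outside $\mathcal B$, the final position determines $S_K$ to within $c_0\sqrt K$, which contradicts the lemma. Removing the conditioning gives
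$$\mathbb P(\mathcal B)\ge pc_0/4. \tag{B5}$$

**Conclusion.** Suppose the error were at most $\varepsilon^2\eta^\beta$ for every equation in the random family. We have $\chi\sqrt K\ge c\varepsilon\eta^\beta$ and $\eta^\beta\le\ell$. Then (B3) and Chebyshev's inequality give $\mathbb P(\mathcal B)\le C\varepsilon^2$. For small enough $\varepsilon$, this contradicts (B5). Together with the lattice term, this proves Theorem 1. ∎

## Appendix C: Strong Convergence

We prove Theorem 2 by first analysing an *ideal* walk, which remembers its anchor instead of recovering it in part 1 of the update. We also show that the two walks agree except on an event of negligible probability.

The block length from Section II B satisfies
$$\tau\le CN^{-c},\qquad\tau^{\gamma-1/2}+\eta\tau^{-1/2}\le C(\delta_x+\eta^\beta). \tag{C1}$$

**Taylor remainder.** For $p\ge2$, $0\le k\le r$ and $t\le v$,
$$\|g(X_v,v)-P^k_{t,v}g(X_t)\|_{L^p}\le C_p\|g\|_{(k)}(v-t)^{k/q}. \tag{C2}$$
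For $k=0$ this is immediate. For $k=1$ it follows from $\|X_v-X_t\|_{L^p}\le C_p(v-t)^{1/q}$.

For $k\ge2$, the product rule gives $\|L^jg\|_{(k-1)}+\|L^0g\|_{(k-q)}\le C\|g\|_{(k)}$. By Itô's formula, the remainder for $g$ is a sum of integrals of the remainders for $L^jg$ and $L^0g$. Stochastic integrals occur only when $q=2$, and gain a factor $(v-t)^{1/2}$. The time integral gains a factor $v-t$. This proves (C2) by induction.

The same recursion shows that $P_{t,v}g(x)=\sum_\alpha g_\alpha(x,t)I_\alpha(t,v)$. This is a finite sum of iterated Itô integrals, with $I_\emptyset=1$ and $\|g_\alpha\|_{(1)}\le C\|g\|_{(r)}$. If the word $\alpha$ has $|\alpha|$ letters, then
$$\|I_\alpha(t,v)\|_{L^p}\le C_p(v-t)^{|\alpha|/q},\qquad I_\alpha(t,v)=\sum_{\alpha=\alpha'\alpha''}I_{\alpha'}(t,s)I_{\alpha''}(s,v) \tag{C3}$$
for $t\le s\le v$.

**The slow copy stays close.** For SDEs, let $y_n$ be a coordinate of $W_{t_n}-w_n$. Put $s=\delta_x/(32d)$ and $\lambda=s/\delta_t$, so that $\lambda s$ is a positive constant. Then
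$$\mathbb E\cosh(\lambda y_{n+1})=e^{\lambda s/2}\,\mathbb E\cosh\big(\lambda(|y_n|-s)\big)\le e^{-\lambda s/2}\,\mathbb E\cosh(\lambda y_n)+e^{3\lambda s/2}.$$
Hence $\mathbb E\cosh(\lambda y_n)\le C$. Since $1/\lambda$ is of order $\delta_x$,
$$\|y_n\|_{L^p}\le C_p\delta_x,\qquad\big\|\max_n|y_n|\big\|_{L^2}\le C\delta_x\log N. \tag{C4}$$

**The offsets vary slowly.** Each entry of $A_n(x)$ is a sum of boundedly many terms $g(x,t_n)B_n$ with $\|g\|_{(1)}\le C$. There are four kinds:

1. $B_n$ is a coordinate of $W_{T'}-w_n$, and $g$ is an entry of $\sigma$ (SDEs only).
2. $B_n=T'-t_n$, and $g$ is an entry of $f$.
3. $B_n=I_\alpha(t_n,T')$ with $|\alpha|\ge2$.
4. $B_n=(T'-T)I_\alpha(t_n,\theta)$.

Condition on the random times $\theta$. By (C3) and (C4), every $B_n$ has $L^p$ norm at most $C_p\tau^{1/q}$. For kinds 3 and 4, (C3) also gives $\|B_{n+1}-B_n\|_{L^p}\le C_p\tau^{1/q}\delta_x$ within a phase.

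Let $\mathcal E$ be the event that all $|B_n|\le\tau^{1/4}$ and all these increments are at most $\tau^{1/4}\delta_x$. Markov's inequality, a union bound and (C1) give $\mathbb P(\mathcal E^c)=O(N^{-j})$ for every $j$.

On $\mathcal E$, and for large $N$, each $A_n$ is $1/2$-Lipschitz. Moreover, within a phase, $|x'-x|_\infty\le\delta_x$ implies
$$|A_{n+1}(x')-A_n(x)|_\infty\le\frac{\delta_x}{32}+\delta_t+C\tau^{1/4}\delta_x\le\frac{\delta_x}8. \tag{C5}$$
For ODEs this uses $\rho\ge16$.

**The anchor is recovered.** Work on $\mathcal E$. We claim that at the start of each step, before any change of phase, $|\varrho|_\infty\le3\delta_x/4$. We also claim that $|\varrho|_\infty\le5\delta_x/8$ unless a phase began at the previous step. Both statements hold initially.

A move replaces $|\varrho_i|$ by at most $\max(\delta_x/2,|\varrho_i|-\delta_x)$. By (C5), the change of offset then adds at most $\delta_x/8$. A step with no change of phase therefore ends with $|\varrho|_\infty\le5\delta_x/8$.

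Phases last at least two steps, so each change of phase starts from $|\varrho|_\infty\le5\delta_x/8$. By (2), it alters $\varrho$ only by the rounding error, which is at most $\eta\le\delta_x$. The residual is then at most $13\delta_x/8$, and the step ends with at most $3\delta_x/4$. This proves both claims.

Points with the known residue are $2\delta_x$ apart, so part 1 of the update always finds the true anchor. The actual and ideal walks thus agree on $\mathcal E$. Both satisfy $|x_n|_\infty\le N\delta_x$, and $\|\sup_t|X_t|\|_{L^4}\le C$. Hence for either walk,
$$\big\|\mathbf 1_{\mathcal E^c}\max_n|x_n-X_{t_n}|\big\|_{L^2}\le C\delta_x. \tag{C6}$$
From now on $x_n$ denotes the ideal walk.

**From anchors to positions.** Give the first phase of a block the *target* $Y=X_{T'}-(T'-T)f(X_\theta,\theta)$, and the second the target $Y=X_{T'}$. For each phase and each of its grid times, including the endpoints, let
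$$R_n=X_{t_n}+A_n(X_{t_n})-Y.$$
By (C2), $R_n$ is $\sigma(X_{t_n},t_n)(W_{t_n}-w_n)$ plus a term with $L^p$ norm at most $C_p\tau^\gamma$. Indeed, the drift remainders contribute $C_p\tau^{1+r/q}$. The diffusion remainder contributes $C_p\tau^{(r+1)/2}$ in the general class and vanishes in the others.

Let $\Xi$ be the sum of $\delta_x$, the maximum of all $|R_n|$, and the random variable in (C6). Choose $p$ with $N^{1/p}\le C\tau^{-1/2}$. Then (C1) and (C4) give
$$\|\Xi\|_{L^2}\le C(\delta_x\log N+\eta^\beta). \tag{C7}$$

In any phase,
$$a-Y=(x_n-X_{t_n})+\big(A_n(x_n)-A_n(X_{t_n})\big)+R_n-\varrho.$$
On $\mathcal E$, each of $|a-Y|$ and $|x_n-X_{t_n}|$ is therefore at most twice the other plus $C\Xi$.

Let $T_k$ be the start of block $k$, and let $e_k$ be the anchor just before that block minus $X_{T_k}$. Apply the comparison at $T_k$ in the old phase, then through the two phases of the block. This gives
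$$|x_n-X_{t_n}|\le C(|e_k|+\Xi),\qquad T_k\le t_n\le T_{k+1}. \tag{C8}$$
The inequality also holds outside $\mathcal E$, by the definition of $\Xi$.

**Error over one block.** Write $[T,T']$ for block $k$, and $x_T,x_\theta$ for the positions at times $T,\theta$. Let $\mathcal G_k$ be generated by $W$ up to $T$ and by the random times and shifts of earlier blocks. Then $x_T$ and $e_k$ are $\mathcal G_k$-measurable.

Put $H(v)=P_{T,v}f(x_T)-f(X_v,v)$. Applying (2) twice gives $e_{k+1}-e_k=M_k+D_k$, where
$$M_k=\int_T^{T'}\big[P_{T,v}\sigma(x_T)-\sigma(X_v,v)\big]dW_v+\Big[\int_T^{T'}H(v)\,dv-(T'-T)H(u)\Big]+\epsilon_1+\epsilon_2,$$
$$D_k=(T'-T)\big[H(u)-H(\theta)+f(x_\theta,\theta)-f(X_\theta,\theta)\big].$$
Here $\epsilon_1,\epsilon_2$ are the two rounding errors.

Each rounding uses a fresh shift, so its error is conditionally uniform on $[-\eta,\eta]^d$. The second term of $M_k$ has mean zero over $u$. Hence $\mathbb E[M_k\mid\mathcal G_k]=0$.

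The integrals $I_\alpha(T,v)$ are independent of $\mathcal G_k$. For an entry $g$ of $f$ or $\sigma$, (C2) therefore gives
$$\|P_{T,v}g(x_T)-g(X_v,v)\|_{L^2}\le C\big(\|x_T-X_T\|_{L^2}+\tau^{r/q}\big).$$
The stochastic integral in $M_k$ vanishes outside the general class. Also $|u-\theta|\le2\delta_t$, so (C2) and (C3) give $\|H(u)-H(\theta)\|_{L^2}\le C\delta_x$. With (C8), we obtain
$$\mathbb E|M_k|^2\le C\big[\tau(\mathbb E|e_k|^2+\mathbb E\Xi^2)+\tau^{2\gamma}+\eta^2\big],\qquad\mathbb E|D_k|^2\le C\tau^2(\mathbb E|e_k|^2+\mathbb E\Xi^2).$$

**Global strong error.** There are at most $1/\tau$ blocks, and $e_0=0$. Doob's inequality for $\sum M_j$ and Cauchy–Schwarz for $\sum D_j$ give
$$\mathbb E\max_{j\le k}|e_j|^2\le C\tau\sum_{j<k}\mathbb E|e_j|^2+C\big(\mathbb E\Xi^2+\tau^{2\gamma-1}+\eta^2/\tau\big).$$
By Grönwall's inequality, (C1) and (C7),
$$\big\|\max_k|e_k|\big\|_{L^2}\le C(\delta_x\log N+\eta^\beta).$$
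Inequality (C8) transfers this bound to the ideal walk, and (C6) transfers it to the actual walk. Since $\log N\le C\log(1/\delta_x)$, Theorem 2 follows. ∎
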